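\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\bx}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}
\setlist{itemsep=1pt,topsep=3pt}

\title{List-Decodable Mean Estimation and Learning Mixtures\\ for Arbitrary Symmetric Distributions}
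\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider {\em list-decodable mean estimation} and {\em clustering of separated mixtures} in $\R^n$ when the clean data has an unknown and possibly heavy-tailed distribution. Diakonikolas, Kane and Stewart showed that, given exponential time, the error of list decoding is controlled by the tails of one-dimensional projections. They gave an efficient algorithm for Gaussians. Its extensions to unknown distributions rely on sum-of-squares certificates of moment bounds, and in general the best known certificates lose a fixed power of $n$. We show that central symmetry can replace such certificates.

\medskip
\noindent{\bf List-Decodable Mean Estimation.} Suppose that an $\alpha$-fraction of the input comes from an arbitrary symmetric distribution with covariance at most $I$. For every fixed $\eps>0$, we compute in time $\poly(n/\alpha)$ a list containing a point within $O_\eps((n/\alpha)^{\eps})$ of the mean. No higher moments are assumed. The list can be cut to $2/\alpha$ points, and the error then equals that of the exponential-time algorithm up to this additive term. In particular, under bounded $q$-th moments we get the optimal error $O(\alpha^{-1/q})$ in polynomial time whenever $n\le\poly(1/\alpha)$. The best previous bound was $\min\{\alpha^{-1/2},\,n^{1/4-1/(2q)}\alpha^{-2/q}\}$.

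\medskip
\noindent{\bf Learning Mixtures.} Consider a uniform mixture of $k$ distributions with spherical covariances and bounded $q$-th moments. The components may be different symmetric distributions, or translates of a single unknown distribution that need not be symmetric. We cluster such a mixture in time $\poly(n,k)$ at separation $O(k^{1/q})$, which is optimal. No separation below $k^{1/4}$ was known to suffice, for any $q$.

\medskip
The main new tool is a spectral recursion that traps tensor powers of the unknown mean in subspaces of ever smaller relative dimension.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Background}

This paper asks how much one must assume about clean high-dimensional data in order to locate it efficiently when it forms a small minority of the input. We study two problems. Their Gaussian cases were the subject of the work of Diakonikolas, Kane and Stewart~\cite{DKS18}.

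\bx{{\bf Problem 1: List-Decodable Mean Estimation.}
We are given $\alpha\in(0,1/2]$ and a set $T\subset\R^n$. An $\alpha$-fraction of $T$ consists of independent samples from an unknown distribution $D$ with mean $\mu$, and the other points are adversarial. Output a list of vectors, one of which is close to $\mu$.}

\bx{{\bf Problem 2: Clustering Separated Mixtures.}
We are given samples from a mixture of $k$ unknown distributions on $\R^n$ whose means are far apart. Output $k$ disjoint regions, each containing almost all of one component.}

\noindent The two problems are related, because each component of a mixture can play the role of $D$.

\subsection{List-Decodable Learning Beyond Second Moments}

List-decodable learning was introduced in~\cite{BBV08,CSV17}. If $D$ has covariance at most $I$, then error $\tilde O(\alpha^{-1/2})$ is achievable in polynomial time~\cite{CSV17}. Lighter tails allow much smaller error. Suppose that
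\begin{equation}\label{eq:tail}
\Pr_{X\sim D}\big[\,|\ip{u}{X-\mu}|\ge t\,\big]\le \alpha/20\qquad\text{for every unit vector }u .
\end{equation}
Then an exponential-time algorithm outputs $O(1/\alpha)$ candidates with error $2t$~\cite[Proposition~5.1]{DKS18}. If the $q$-th moments of $D$ are bounded, this error is $O(\alpha^{-1/q})$, which is optimal.

For $D=N(\mu,I)$, the same paper gives a polynomial-time algorithm with error $\alpha^{-\eps}$, which uses exact knowledge of the Gaussian moments. For unknown $D$, the available algorithms need a sum-of-squares {\em certificate} that the moments of $D$ are bounded in all directions at once~\cite{KSS18}. Such certificates exist for Poincar\'e~\cite{KSS18}, subgaussian~\cite{DHPT25} and log-concave~\cite{Sto26} distributions.

If only finitely many moments are bounded, certification within a constant factor is hard under the Small Set Expansion Hypothesis~\cite{BBH12,HL19}. The best general certificate, due to Hopkins and Tiegel~\cite{HT26}, loses a factor $n^{1/4-1/(2q)}$ for even $q$. It gives list-decoding error $n^{1/4-1/(2q)}\alpha^{-2/q}$. They leave open whether the loss can be reduced to $n^{\eps}$. One may also try to avoid certification altogether.

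\begin{question}\label{q:ld}
Can a polynomial-time algorithm approach the information-theoretic error of list decoding when $D$ is unknown and its moment bounds have no certificate?
\end{question}

\subsection{Clustering Separated Mixtures}

For a uniform mixture of $k$ spherical Gaussians, the spectral algorithm of Vempala and Wang~\cite{VW04} needs separation about $k^{1/4}$. This was reduced to $k^{\eps}$ in~\cite{DKS18,HL18,KSS18}, and to nearly $\sqrt{\log k}$ in~\cite{LL22}.

Much less is known for components that merely have bounded $q$-th moments. Separation of order $k^{1/q}$ is necessary. Efficient algorithms need either $\sqrt k$~\cite{DKLP23} or $n^{1/4-1/(2q)}k^{2/q}$~\cite{HT26}. Even in dimension $n=k$, both bounds exceed $k^{1/4}$ for every $q$.

\begin{question}\label{q:mix}
Can mixtures of unknown heavy-tailed distributions be clustered in polynomial time at separation $O(k^{1/q})$?
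\end{question}

\subsection{Our Contributions}

We answer both questions under a classical assumption of robust location estimation. A distribution is {\em symmetric about $\mu$} if $X-\mu$ and $\mu-X$ have the same law. We assume no product, elliptical or other structure. Symmetry does not help with certification, since multiplying a centered random vector by a random sign preserves all its even moments.

\paragraph{List-Decodable Mean Estimation.} Our main theorem needs only two moments.

\begin{theorem}[Polynomial-Size Lists]\label{thm:main}
Fix $0<\eps\le1/2$. Let $D$ be any distribution on $\R^n$ that is symmetric about $\mu$ and has covariance at most $I$. There is an algorithm that takes $O_\eps(1)\cdot(n/\alpha)^{O(1/\eps)}$ points, an $\alpha$-fraction of which are independent samples from $D$, runs in time $(n/\alpha)^{O_\eps(1)}$, and with probability at least $0.9$ outputs a list containing a point within distance $O_\eps((n/\alpha)^{\eps})$ of $\mu$.
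\end{theorem}

If the list size depends only on $\alpha$, then error $\Omega(\alpha^{-1/2})$ is unavoidable for this class, because the hard instance of~\cite[Proposition~5.4(ii)]{DKS18} is symmetric. Theorem~\ref{thm:main} shows that lists of size $\poly(n/\alpha)$ escape this bound.

Once a list is in hand, tail bounds are needed only along the polynomially many directions between its points. There they can be checked directly, which gives the next result.

\begin{theorem}[Short Lists]\label{thm:short}
In the setting of Theorem~\ref{thm:main}, suppose that the algorithm is also given a number $t$ satisfying~\eqref{eq:tail}. Then with the same resources it outputs at most $2/\alpha$ points, and with probability at least $0.9$ one of them is within distance
$$2t+O_\eps\big((n/\alpha)^{\eps}\big)$$
of $\mu$. In particular, fix $q>2$ and $a>0$. If $D$ has bounded $q$-th moments and $n\le\alpha^{-a}$, then error $O_{q,a}(\alpha^{-1/q})$ is achievable in polynomial time.
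\end{theorem}

\paragraph{\em Discussion and Comparison to Prior Work.}
The term $2t$ is exactly the guarantee of the exponential-time algorithm of~\cite{DKS18}. So for any tail behavior, efficiency costs only an additive $(n/\alpha)^{\eps}$. For example, take $n=1/\alpha$ and bounded tenth moments. Previous algorithms give error $n^{0.5}$~\cite{CSV17} and $n^{0.4}$~\cite{HT26}, while Theorem~\ref{thm:short} gives $O(n^{0.1})$.

Both theorems also hold without symmetry if the algorithm can sample from the centered distribution $D-\mu$ (Section~\ref{ssec:together}). They therefore cover every location family with known noise of bounded covariance.

\paragraph{Learning Mixtures.}
Write the $i$-th component as $\mu_i+\xi_i$, where $\E[\xi_i]=0$. The mixture has {\em symmetric differences} if $\xi_i-\xi_j$ is symmetric for independent $\xi_i,\xi_j$ with $i\ne j$. This holds if every component is symmetric. It also holds if the components are translates of one distribution, which may be unknown and asymmetric.

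\begin{theorem}[Clustering at the Optimal Separation]\label{thm:mix-inf}
Fix $q>2$. Consider a uniform mixture of $k$ distributions on $\R^n$ with symmetric differences, bounded $q$-th moments, and covariances that are multiples of the identity. Let $0<\delta\le1/2$, and suppose the means are pairwise at distance at least $C_q(k/\delta)^{1/q}$. Then with $\poly(n,k)$ samples and time one can compute, with probability at least $0.9$, disjoint polyhedra $A_1,\dots,A_k$ such that $A_i$ contains a $(1-\delta)$-fraction of the $i$-th component.
\end{theorem}

For lighter tails, such as subexponential ones, separation $O_{\eps,\delta}(k^{\eps})$ follows by taking $q=1/\eps$. Proposition~\ref{prop:mix} allows general weights, covariances and tails, as well as outliers, at the price of an additive $(nk)^{\eps}$ in the separation when the weights are $\Omega(1/k)$.

\paragraph{Lower Bounds.}
Section~\ref{sec:lb} shows that the list in Theorem~\ref{thm:main} must have size $n^{\Omega(1/\eps)}$. It also shows that the error $\alpha^{-1/q}$ and the separation $k^{1/q}$ remain optimal under symmetry.

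\paragraph{Limitations.}
Our list-decoding error is not dimension-free. In polynomial time it improves on $\alpha^{-1/2}$ only when $1/\alpha\ge n^{c}$ for some constant $c>0$, which may be arbitrarily small. The exponent of our running time is $(1/\eps)^{O(1/\eps)}$, far from the lower bound $\Omega(1/\eps)$. Finally, Question~\ref{q:ld} for unknown asymmetric distributions and the certification question of~\cite{HT26} both remain open.

\subsection{Related Work}

\noindent{\bf Robust Estimation.}
Faster algorithms with error about $\alpha^{-1/2}$ appear in~\cite{DKK20,DKKLT22}. Chen, Compton, Kane and Li~\cite{CCKL25} trade list size for accuracy in the Gaussian case. Novikov, Steurer and Tiegel~\cite{NST23} exploit symmetry for product and elliptical distributions when the outliers are a minority.

\medskip\noindent{\bf Learning Mixtures.}
Subspaces that contain tensor powers of the means are used in~\cite{DK20}, and are built recursively in~\cite{LL22,DK24}. In those works the noise is known, and the subspaces are small because there are only $k$ components. Neither is true in our setting. Fourier methods handle mixtures whose components have slowly decaying characteristic functions~\cite{KKLZ26}.

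\medskip\noindent{\bf Techniques.}
Several of our ingredients come from~\cite{DKS18}. These are representative sets, the substitution of sample points into a multilinear form one argument at a time, and the packing argument that bounds the list size. Our reweighting routine is a discrete form of Eldan's stochastic localization~\cite{Eld13}, and its entropy analysis is in the spirit of~\cite{Eld20}. The use of a few guessed clean samples in Section~\ref{sec:mix} resembles the semi-verified model of~\cite{CSV17}. To our knowledge, the recursion of Section~\ref{ssec:directions} is new.

\subsection{Detailed Overview of Techniques}

Let $c$ be our current guess for the mean, and write $\mu-c=Rv$ with $\|v\|_2=1$. Let $d$ be a large even constant and let $\gamma\approx(n/\alpha)^{1/d}$. The main task is the following. Assuming $R\gg\gamma^4$, find polynomially many unit vectors, one of which satisfies $|\ip{u}{\mu-c}|\gtrsim\gamma$.

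\paragraph{Where Symmetry Enters.}
Let $p$ be a homogeneous polynomial of degree $d$. On a line in direction $v$, it is a univariate polynomial with leading coefficient $p(v)$. Such a polynomial can be small near the point $R$, but not near both $R$ and $-R$. By symmetry, the clean data sees both places. After we add a little Gaussian noise, we get $p(x-c)^2\gtrsim R^d\,p(v)^2$ for a constant fraction of the clean points $x$.

\paragraph{One Step of Compression.}
It follows that the second moment matrix of the tensors $(x-c)^{\otimes d}$, taken over the whole input, dominates roughly $\alpha R^d\,v^{\otimes d}(v^{\otimes d})^\top$. Hence $v^{\otimes d}$ lies close to the eigenspace of eigenvalues at least $\gamma^{3d}$.

If all points have squared norm at most $\gamma^2n$, then the trace of this matrix is at most $(\gamma^2n)^d$. The eigenspace therefore has dimension at most $(n/\gamma)^d$. We have reduced the dimension {\em per tensor factor} from $n$ to $n/\gamma$, using no upper bound on higher moments.

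\paragraph{Recursion.}
We now project tensor products of $d$ {\em independent} data points onto this subspace. This gives a new dataset, in which $v^{\otimes d}$ plays the role of $v$. Its clean points are no longer symmetric. However, the lower bound on polynomials survives, because it can be applied to one factor at a time. So we can compress again.

After $d$ steps the dimension would be less than one, which is impossible. Thus at some step the clean points must violate the norm bound. This means that an explicit multilinear map is unexpectedly large on clean tuples. Fixing its arguments one at a time produces the desired direction $u$.

\paragraph{From Directions to the Mean.}
We reweight the data so that its covariance is at most $\gamma I$, and let $c$ be the weighted mean. Given a correct direction $u$, the region $|\ip{u}{x-c}|\ge\gamma/2$ has weight $O(1/\gamma)$ but contains nearly all clean points. Restricting to it multiplies the weight of the clean points by $\Omega(\gamma)$. This can happen only $O(d)$ times, so we can afford to guess $u$ each time.

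\subsection{Organization}
Section~\ref{sec:prelim} contains definitions and standard facts. Section~\ref{sec:ld} proves Theorems~\ref{thm:main} and~\ref{thm:short}. Section~\ref{sec:mix} treats mixtures, and Section~\ref{sec:lb} gives the lower bounds. Appendix~\ref{app:reduce} shows how to shorten a list.

\section{Definitions and Preliminaries}\label{sec:prelim}

\subsection{Notation and Basic Definitions}

Sets of data points are multisets. We write $\Pr_{x\in S}$ and $\E_{x\in S}$ for a uniformly random $x\in S$. Tensors are regarded as vectors with the Euclidean norm. The notation $O_a(\cdot)$ hides factors that depend only on $a$. We ignore numerical precision, and treat eigendecomposition and linear programming as polynomial-time primitives.

A distribution with mean $\mu$ has {\em bounded $q$-th moments} if $\E|\ip{u}{X-\mu}|^q\le1$ for every unit vector $u$. For $q\ge2$, its covariance is then at most $I$.

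\begin{definition}[Corrupted Set]
An {\em $\alpha$-corrupted set} of size $N$ from $D$ consists of $\lceil\alpha N\rceil$ independent samples from $D$, together with further points chosen by an adversary who sees these samples.
\end{definition}

\subsection{Concentration and Moment Inequalities}

\begin{fact}[VC inequality; see \cite{DL01}]\label{fact:vc}
For a class of sets of VC dimension $h$, a sample of size $O((h+\log(1/\tau))/\delta^2)$ estimates the probabilities of all sets in the class within $\delta$, with probability $1-\tau$. The sets $\{x\in\R^n:P(x)\ge0\}$ with $\deg P\le\ell$ have VC dimension at most $\binom{n+\ell}{\ell}$.
\end{fact}

\begin{fact}[Matrix Chernoff bound \cite{Tro12}]\label{fact:chernoff}
Consider $m$ i.i.d.\ positive semidefinite $n\times n$ matrices with norm at most $b$ and expectation at most $2I$. Their average is at most $2.5I$, except with probability $ne^{-\Omega(m/b)}$.
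\end{fact}

\begin{fact}[\cite{vBE65,Ros70}]\label{fact:sums}
Let $Y_1,\dots,Y_m$ be independent real random variables with mean zero.
\begin{itemize}
\item[(i)] For $1\le p\le2$, we have $\E|\sum_iY_i|^p\le2\sum_i\E|Y_i|^p$.
\item[(ii)] For $q\ge2$, we have $\E|\sum_iY_i|^q\le O_q\big((\sum_i\E Y_i^2)^{q/2}+\sum_i\E|Y_i|^q\big)$.
\end{itemize}
\end{fact}

\section{List-Decodable Mean Estimation Algorithm}\label{sec:ld}

Throughout this section, $d\ge2$ is an even integer, $0<\alpha\le1/2$, and
$$\Lambda=C_d\,n/\alpha,\qquad \gamma=\Lambda^{1/d},\qquad N=\lceil\Lambda^{2d}\rceil,\qquad R_0=256\,d\,\gamma^4 .$$
Here $C_d\ge16$ is a sufficiently large constant depending only on $d$. In particular, we may assume that $\gamma$ exceeds any given function of $d$.

\begin{theorem}\label{thm:ld}
Let $D$ be symmetric about $\mu$ with covariance at most $I$. Given an $\alpha$-corrupted set $T$ of size $N$ from $D$, the algorithm {\tt List-Decode-Symmetric} runs in time $N^{O(d^{d+1})}$. With probability at least $0.98$, its output contains a point within distance $R_0=O_d((n/\alpha)^{4/d})$ of $\mu$.
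\end{theorem}

Section~\ref{ssec:rep} gives deterministic conditions on the clean points. Section~\ref{ssec:main} states the guarantees of two subroutines and deduces the theorem. The subroutines are analyzed in Sections~\ref{ssec:directions} and~\ref{ssec:localize}.

\subsection{Representative Sets}\label{ssec:rep}

The algorithm begins by adding an independent $N(0,I)$ vector to each input point. The next lemma is our only use of symmetry in this section.

\begin{lemma}\label{lem:anti}
Let $\xi$ be a random vector symmetric about $0$, and let $g\sim N(0,I)$ be independent of $\xi$. For every unit vector $v$, every $R\ge4$ and every homogeneous polynomial $p$ of degree $d$,
$$\Pr\Big[\,p(Rv+\xi+g)^2\ge\big(R/(16d)\big)^{d}\,p(v)^2\Big]\ge0.4 .$$
\end{lemma}

\begin{proof}
We may assume $p(v)\ne0$. Write $g=\tau v+g'$ with $g'\perp v$, and let $\zeta=\xi+g'$. Then $\zeta$ is symmetric about $0$ and is independent of $\tau\sim N(0,1)$. For fixed $\zeta$, factor over the complex numbers:
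$$F_\zeta(s):=p(sv+\zeta)=p(v)\prod_{i=1}^d(s-r_i).$$
Since $p$ is homogeneous of even degree, $F_{-\zeta}(s)=F_\zeta(-s)$. So at least one of $F_\zeta$ and $F_{-\zeta}$ has $d/2$ or more roots with nonpositive real part. By symmetry, $F_\zeta$ has this property with probability at least $1/2$. Fix such a $\zeta$, and number the roots so that $r_1,\dots,r_{d/2}$ have nonpositive real part.

We have $|\tau|\le2$ with probability at least $0.95$. In that case $|R+\tau-r_i|\ge R/2$ for all $i\le d/2$. The density of $\tau$ is less than $0.4$. So with probability at least $1-0.4\,d/(4d)=0.9$, we have $|R+\tau-r_i|\ge1/(8d)$ for every $i$. When both events occur,
$$F_\zeta(R+\tau)^2\ge p(v)^2\,(R/2)^d\,(8d)^{-d}.$$
The total probability is at least $0.85/2\ge0.4$.
\end{proof}

\begin{definition}[Representative Set]
A finite set $S\subset\R^n$ is {\em representative} for $\mu$ if the following hold.
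\begin{itemize}
\item[(R1)] $\|x-\mu\|_2\le15\sqrt n$ for all $x\in S$.
\item[(R2)] $\E_{x\in S}[(x-\mu)(x-\mu)^\top]\preceq3I$.
\item[(R3)] For every unit vector $v$, every $R\ge4$ and every homogeneous polynomial $p$ of degree $d$,
$$\Pr_{x\in S}\Big[\,p(x-\mu+Rv)^2\ge\big(R/(16d)\big)^d\,p(v)^2\Big]\ge1/4 .$$
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:rep}
After the Gaussian noise is added, with probability at least $0.99$ the set $T$ contains a representative set $S$ with $|S|\ge\alpha N/2$.
\end{lemma}

\begin{proof}
There are $m\ge\alpha N\ge C_dn^{2d}$ clean points. They are independent, with mean $\mu$ and covariance at most $2I$. Let $S$ consist of those within distance $15\sqrt n$ of $\mu$, so that (R1) holds. For large $C_d$, each of the following three statements holds with probability at least $0.999$.

First, by Markov's inequality each clean point is excluded with probability at most $2/225$. Hence $|S|\ge0.98m$.

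Second, apply Fact~\ref{fact:chernoff} with $b=225n$ to the matrices $(x-\mu)(x-\mu)^\top\mathbf 1[x\in S]$. Their sum is at most $2.5mI\preceq3|S|I$, which is (R2).

Third, each event in (R3) is defined by a polynomial inequality of degree at most $2d$. By Lemma~\ref{lem:anti} and Fact~\ref{fact:vc}, every such event contains at least $0.35m$ clean points. At least $0.33m$ of them lie in $S$, which gives (R3).
\end{proof}

\subsection{Main Algorithm and Proof of Theorem~\ref{thm:ld}}\label{ssec:main}

From now on $T$ is the input after the noise is added, and $S\subseteq T$ is a representative set with $|S|\ge\alpha N/2$. The first subroutine is the core of the algorithm.

\begin{proposition}[Finding Directions]\label{prop:directions}
Given $T$ and any $c\in\R^n$, the deterministic algorithm {\tt FindDirections} runs in time $N^{O(d^d)}$ and returns a set $\U$ of at most $N^{d^d}$ unit vectors. If $\|\mu-c\|_2\ge R_0$, then some $u\in\U$ satisfies $|\ip{u}{\mu-c}|\ge\gamma-2$.
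\end{proposition}

The second subroutine acts on probability distributions over the data.

\begin{definition}[Good Weights]
A probability distribution $w$ on $T$ is {\em $(\beta,f)$-good} if $w(x)\ge\beta/|S|$ for all but an $f$-fraction of the points $x\in S$.
\end{definition}

The weights sum to one, so $f\le1/2$ forces $\beta\le2$. For $x_0\in T$, let $B(x_0)$ be the set of points of $T$ within distance $30\sqrt n$ of $x_0$. If $x_0\in S$, then $S\subseteq B(x_0)$ by (R1).

\begin{proposition}[Localization]\label{prop:localize}
Let $x_0\in S$. Let $w$ be a $(\beta,f)$-good distribution supported on $B(x_0)$, with $\beta\ge\alpha/2$ and $f\le1/2$. The randomized algorithm {\tt Localize} runs in time $\poly(N)$ and returns a distribution $w'$ with the same support. With probability at least $\alpha/8$, it satisfies $\Cov(w')\preceq\gamma I$ and is $(\beta/20,\,f+1/(8d))$-good.
\end{proposition}

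Let $p_0=(\alpha/2)\big(\alpha/(8N^{d^d})\big)^{2d}$.

\bx{{\bf Algorithm} {\tt List-Decode-Symmetric}
\begin{enumerate}
\item Add an independent $N(0,I)$ vector to each point of $T$. Let $\cL$ be the empty list.
\item Perform $\lceil5/p_0\rceil$ independent trials. In each, pick $x_0\in T$ uniformly at random, let $w$ be uniform on $B(x_0)$, and run $2d$ rounds of the following steps.
\begin{enumerate}
\item Replace $w$ by {\tt Localize}$(w)$. Let $c$ be the mean of $w$, and add $c$ to $\cL$.
\item Pick $u$ uniformly at random from {\tt FindDirections}$(T,c)$.
\item Condition $w$ on the event $|\ip{u}{x-c}|\ge\gamma/2$. If it has weight zero, end the trial.
\end{enumerate}
\item Return $\cL$.
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:ld} given Propositions~\ref{prop:directions} and~\ref{prop:localize}]
Condition on the event of Lemma~\ref{lem:rep}, and consider one trial. With probability at least $\alpha/2$ we have $x_0\in S$. The initial $w$ then gives weight at least $1/N$ to every point of $S$, so it is $(\alpha/2,0)$-good.

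Suppose that a round starts with a $(\beta,f)$-good $w$, where $\beta\ge\alpha/2$ and $f\le1/2-1/(4d)$. Call the round {\em lucky} if both of the following hold:
\begin{itemize}
\item the conclusion of Proposition~\ref{prop:localize} holds;
\item either $\|\mu-c\|_2<R_0$, or the chosen $u$ satisfies $|\ip{u}{\mu-c}|\ge\gamma-2$.
\end{itemize}
By the two propositions, the round is lucky with probability at least $\alpha/(8N^{d^d})$.

Consider a lucky round in which $\|\mu-c\|_2\ge R_0$. Any $x\in S$ removed in step (c) has $|\ip{u}{x-\mu}|\ge\gamma/2-2$. By (R2), the fraction of such points is at most $3/(\gamma/2-2)^2\le1/(8d)$. On the other hand, $\Cov(w)\preceq\gamma I$, so by Chebyshev's inequality the event in step (c) has weight at most $4/\gamma$. Conditioning therefore multiplies each surviving weight by at least $\gamma/4$. Since $\gamma/80\ge\sqrt\gamma$, the round ends with a $(\beta\sqrt\gamma,\,f+1/(4d))$-good distribution.

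After $2d$ such rounds, $w$ would be $(\alpha\Lambda/2,\,1/2)$-good. This is impossible because $\alpha\Lambda/2>2$. So with probability at least $p_0$, the trial adds to $\cL$ a point within distance $R_0$ of $\mu$. All trials fail with probability at most $e^{-5}<0.01$. The running time follows from $1/p_0=N^{O(d^{d+1})}$.
\end{proof}

\subsection{Finding Directions: Proof of Proposition~\ref{prop:directions}}\label{ssec:directions}

By translating, we may assume $c=0$. The algorithm builds subspaces $V_j\subseteq(\R^n)^{\otimes d^j}$ for $0\le j\le d$. We write $\Pi_j$ for the orthogonal projection onto $V_j$.

\bx{{\bf Algorithm} {\tt FindDirections} (for $c=0$)

\smallskip Let $V_0=\R^n$ and $\U=\emptyset$. For $j=0,\dots,d-1$, set $L=d^j$ and do the following.
\begin{enumerate}
\item For every $0\le s<L$ and all $x_1,\dots,x_s\in T$, let $Q_{x_1,\dots,x_s}$ be the positive semidefinite $n\times n$ matrix defined by
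$$u^\top Q_{x_1,\dots,x_s}u=\Tr\Big(\Pi_j\big(x_1x_1^\top\otimes\cdots\otimes x_sx_s^\top\otimes uu^\top\otimes I^{\otimes(L-s-1)}\big)\Big).$$
Add an orthonormal eigenbasis of this matrix to $\U$.
\item For $\mathbf x=(x_1,\dots,x_L)\in T^L$, let $Y_j(\mathbf x)=\Pi_j(x_1\otimes\cdots\otimes x_L)$. Call $\mathbf x$ {\em short} if $\|Y_j(\mathbf x)\|_2^2\le(8\gamma^2)^L\dim V_j$.
\item Compute
$$\Sigma_j=N^{-L}\sum_{\mathbf x\in T^L\text{ short}}Y_j(\mathbf x)^{\otimes d}\big(Y_j(\mathbf x)^{\otimes d}\big)^\top .$$
\item Let $V_{j+1}$ be the span of the eigenvectors of $\Sigma_j$ with eigenvalue at least $(8\gamma^3)^{dL}$.
\end{enumerate}
Return $\U$.}

The set $\U$ has at most $dnN^{d^{d-1}}\le N^{d^d}$ elements. All matrices have dimension at most $n^{d^d}$, so the running time is $N^{O(d^d)}$. Note that $V_{j+1}\subseteq V_j^{\otimes d}$, since $V_{j+1}$ lies in the range of $\Sigma_j$.

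We first show that the subspaces shrink on every input.

\begin{lemma}\label{lem:dim}
For $0\le j\le d$ we have $\dim V_j\le(n/\gamma^j)^{d^j}$. In particular, $V_d=\{0\}$.
\end{lemma}

\begin{proof}
Only short tuples contribute to $\Sigma_j$, so $\Tr\Sigma_j\le(8\gamma^2)^{dL}(\dim V_j)^d$. Dividing by the eigenvalue threshold gives $\dim V_{j+1}\le\gamma^{-dL}(\dim V_j)^d$. The bound follows by induction. Finally, $n/\gamma^d=n/\Lambda<1$.
\end{proof}

Write $\mu=Rv$ with $\|v\|_2=1$ and $R\ge R_0$. Suppose for a contradiction that
\begin{equation}\label{eq:contra}
\E_{x\in S}\big[\ip{u}{x}^2\big]\le\gamma^2\qquad\text{for every }u\in\U .
\end{equation}
We will deduce that $V_d\ne\{0\}$. The first step is that most clean tuples are short. Its proof follows the treatment of multilinear polynomials in~\cite[Section~3.7]{DKS18}.

\begin{claim}\label{cl:short}
Assume~\eqref{eq:contra}. For $j<d$ and $L=d^j$, a uniformly random $\mathbf x\in S^L$ is short with probability at least $1-8^{-L}$.
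\end{claim}

\begin{proof}
For $0\le s\le L$, let $a_s=\Tr\big(\Pi_j(x_1x_1^\top\otimes\cdots\otimes x_sx_s^\top\otimes I^{\otimes(L-s)})\big)$. Then $a_0=\dim V_j$ and $a_L=\|Y_j(\mathbf x)\|_2^2$.

Fix $s<L$ and $x_1,\dots,x_s$, and let $Q=Q_{x_1,\dots,x_s}$. By definition, $\Tr Q=a_s$ and $x_{s+1}^\top Qx_{s+1}=a_{s+1}$. Write $Q=\sum_i\lambda_iu_iu_i^\top$ with $\lambda_i\ge0$ and $u_i\in\U$. By~\eqref{eq:contra},
$$\E_{x_{s+1}\in S}[a_{s+1}]=\sum_i\lambda_i\,\E_{x\in S}\big[\ip{u_i}{x}^2\big]\le\gamma^2a_s .$$
Hence $\E[a_L]\le\gamma^{2L}\dim V_j$, and the claim follows from Markov's inequality.
\end{proof}

The second step extends (R3) to tuples.

\begin{claim}\label{cl:multi}
Let $P(x_1,\dots,x_L)$ be a polynomial that is homogeneous of degree $d$ in each $x_i\in\R^n$. Then
$$\Pr_{\mathbf x\in S^L}\Big[P(\mathbf x)^2\ge\big(R/(16d)\big)^{dL}P(v,\dots,v)^2\Big]\ge4^{-L}.$$
\end{claim}

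\begin{proof}
Let $P_s=P(x_1,\dots,x_s,v,\dots,v)$. Given $x_1,\dots,x_{s-1}$, the quantity $P_s$ is a homogeneous polynomial of degree $d$ in $x_s$, and its value at $v$ is $P_{s-1}$. Since $\mu=Rv$, condition (R3) shows that $P_s^2\ge(R/(16d))^dP_{s-1}^2$ with conditional probability at least $1/4$. All $L$ of these inequalities hold with probability at least $4^{-L}$.
\end{proof}

\begin{lemma}\label{lem:survive}
Assume~\eqref{eq:contra}, and let $v_j=\Pi_jv^{\otimes d^j}$. Then $\|v_j\|_2^2\ge2^{1-d^j}$ for $0\le j\le d$.
\end{lemma}

\begin{proof}
For $j=0$ we have $v_0=v$. Assume the bound for some $j<d$, and let $L=d^j$.

Fix any $z\in(\R^n)^{\otimes dL}$, and put $P(\mathbf x)=\ip{z}{Y_j(\mathbf x)^{\otimes d}}$. The map $Y_j$ is multilinear, so $P$ is homogeneous of degree $d$ in each argument. Also $P(v,\dots,v)=\ip{z}{v_j^{\otimes d}}$.

By Claims~\ref{cl:short} and~\ref{cl:multi}, the fraction of tuples in $S^L$ that are short and satisfy the inequality of Claim~\ref{cl:multi} is at least $4^{-L}-8^{-L}\ge8^{-L}$. These tuples make up at least an $(\alpha/16)^L$-fraction of $T^L$. Every other short tuple contributes a nonnegative amount to $z^\top\Sigma_jz$. Therefore
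\begin{equation}\label{eq:dominate}
z^\top\Sigma_jz\ \ge\ \Big(\frac{\alpha}{16}\Big)^{L}\Big(\frac{R}{16d}\Big)^{dL}\ip{z}{v_j^{\otimes d}}^2\ \ge\ (16\gamma^3)^{dL}\ip{z}{v_j^{\otimes d}}^2,
\end{equation}
where we used $\alpha/16\ge\gamma^{-d}$ and $R/(16d)\ge16\gamma^4$.

Now take $z=(I-\Pi_{j+1})v_j^{\otimes d}$, so that $\ip{z}{v_j^{\otimes d}}=\|z\|_2^2$. Since $z\perp V_{j+1}$, we have $z^\top\Sigma_jz\le(8\gamma^3)^{dL}\|z\|_2^2$. Comparing with~\eqref{eq:dominate} gives $\|z\|_2^2\le2^{-dL}$.

Finally, $V_{j+1}\subseteq V_j^{\otimes d}$ implies $v_{j+1}=\Pi_{j+1}v_j^{\otimes d}$. Hence
$$\|v_{j+1}\|_2^2=\|v_j\|_2^{2d}-\|z\|_2^2\ge(2^d-1)\,2^{-dL}\ge2^{1-dL}.$$
This completes the induction.
\end{proof}

Lemma~\ref{lem:survive} gives $v_d\ne0$, while Lemma~\ref{lem:dim} gives $V_d=\{0\}$. So~\eqref{eq:contra} fails for some $u\in\U$. For this $u$, the triangle inequality in $L^2$ and (R2) give
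$$\gamma<\E_{x\in S}\big[\ip{u}{x}^2\big]^{1/2}\le|\ip{u}{\mu}|+\sqrt3 .$$
This proves Proposition~\ref{prop:directions}. \qed

\subsection{Localization: Proof of Proposition~\ref{prop:localize}}\label{ssec:localize}

Set $\eta=1/(120\Lambda)$, $m=\lceil4\ln N/(\eta^2\gamma)\rceil$ and $r=\lceil\log_2(40/\alpha)\rceil$.

\bx{{\bf Algorithm} {\tt Localize}

\smallskip Let $w_1=w$. For $i=1,\dots,rm$, do the following.
\begin{enumerate}
\item Let $c_i$ be the mean of $w_i$. If $\Cov(w_i)\preceq\gamma I$, let $u_i=0$. Otherwise let $u_i$ be a top unit eigenvector of $\Cov(w_i)$. Put $h_i(x)=\eta\ip{u_i}{x-c_i}$.
\item Draw a uniform sign $b_i\in\{\pm1\}$, and let $w_{i+1}(x)=w_i(x)\,(1+b_ih_i(x))$.
\end{enumerate}
Return $w'=w_{rm+1}$.}

The set $B(x_0)$, the point $\mu$ and all the $c_i$ lie in one ball of radius $30\sqrt n$. So $|h_i|\le1/2$ on $B(x_0)\cup\{\mu\}$. Also $\E_{w_i}[h_i]=0$, so each $w_{i+1}$ is a probability distribution with the same support as $w$.

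Let $\mathbf P$ be the uniform distribution on sign sequences, and let $F$ be the event that $\Cov(w')\not\preceq\gamma I$.

\begin{claim}\label{cl:stop}
$\mathbf P(F)\le\alpha/40$.
\end{claim}

\begin{proof}
Call step $i$ {\em active} if $u_i\ne0$. An inactive step freezes the weights for good, so on $F$ every step is active.

Let $H$ denote Shannon entropy, which takes values in $[0,\ln N]$. For a uniform sign $b$ and $|h|\le1$, we have $\E_b[(1+bh)\ln(1+bh)]\ge h^2/2$. Thus at an active step,
$$H(w_i)-\E_{b_i}[H(w_{i+1})]=\E_{x\sim w_i}\E_{b}\big[(1+bh_i(x))\ln(1+bh_i(x))\big]\ge\eta^2\gamma/2 .$$
So whatever the past, a block of $m$ steps contains at most $2\ln N/(\eta^2\gamma)\le m/2$ active steps in expectation. The whole block is then active with conditional probability at most $1/2$. There are $r$ blocks, so $\mathbf P(F)\le2^{-r}\le\alpha/40$.
\end{proof}

It remains to show that the clean points keep their weight. For $x\in B(x_0)\cup\{\mu\}$, let $Z_x=\prod_i(1+b_ih_i(x))$. Let $\mathbf P_x$ be the distribution on sign sequences with density $Z_x$ relative to $\mathbf P$. Under $\mathbf P_x$, the sign $b_i$ has conditional mean $h_i(x)$ given the past. We have $w'(x)=w(x)Z_x$, and summing over $x$ gives $\mathbf P=\sum_xw(x)\mathbf P_x$.

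\begin{claim}\label{cl:tv}
$\rho:=\E_{x\in S}[\dtv(\mathbf P_\mu,\mathbf P_x)]\le1/(200d)$.
\end{claim}

\begin{proof}
Consider two random signs with means $a,a'\in[-1/2,1/2]$. Their KL divergence is at most their $\chi^2$ divergence, which is $(a-a')^2/(1-a'^2)\le\frac43(a-a')^2$. By the chain rule,
$$\mathrm{KL}(\mathbf P_\mu\,\|\,\mathbf P_x)\le\frac43\,\eta^2\,\E_{\mathbf P_\mu}\Big[\sum_{i=1}^{rm}\ip{u_i}{x-\mu}^2\Big].$$
The distribution $\mathbf P_\mu$ does not depend on $x$. Averaging over $x\in S$ and using (R2) therefore bounds the right side by $4\eta^2rm$. Pinsker's and Jensen's inequalities give $\rho^2\le2\eta^2rm$.

Both $r$ and $\ln N$ are $O_d(\log\gamma)$. Hence $\eta^2rm\le r(4\ln N/\gamma+\eta^2)=O_d((\log\gamma)^2/\gamma)$, and the claim holds for large $\gamma$.
\end{proof}

At least half of the points of $S$ have $w(x)\ge\beta/|S|\ge\alpha/(2|S|)$. Restricting the sum $\mathbf P=\sum_xw(x)\mathbf P_x$ to these points shows that every event $A$ satisfies
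\begin{equation}\label{eq:transfer}
\mathbf P(A)\ge(\alpha/4)\big(\mathbf P_\mu(A)-2\rho\big).
\end{equation}
We now bound three bad events under $\mathbf P_\mu$.
\begin{itemize}
\item By~\eqref{eq:transfer} and Claim~\ref{cl:stop}, $\mathbf P_\mu(F)\le0.1+2\rho$.
\item Since $Z_\mu$ is the density of $\mathbf P_\mu$, we have $\mathbf P_\mu(Z_\mu<0.1)\le0.1$.
\item The event $\{Z_x<Z_\mu/2\}$ is at most half as likely under $\mathbf P_x$ as under $\mathbf P_\mu$. So its $\mathbf P_\mu$-probability is at most $2\dtv(\mathbf P_\mu,\mathbf P_x)$. By Markov's inequality, it occurs for more than a $1/(8d)$-fraction of $x\in S$ with probability at most $16d\rho\le0.08$.
\end{itemize}
Let $A$ be the event that none of the three occurs. Then $\mathbf P_\mu(A)\ge0.7$, and~\eqref{eq:transfer} gives $\mathbf P(A)\ge\alpha/8$. On $A$ we have $\Cov(w')\preceq\gamma I$, and $Z_x\ge1/20$ for all but a $1/(8d)$-fraction of $x\in S$. Since $w'(x)=w(x)Z_x$, Proposition~\ref{prop:localize} follows. \qed

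\subsection{Putting Everything Together: Proofs of Theorems~\ref{thm:main} and~\ref{thm:short}}\label{ssec:together}

Theorem~\ref{thm:main} is Theorem~\ref{thm:ld} with $d$ the least even integer that is at least $4/\eps$.

For Theorem~\ref{thm:short}, let $S_0$ be the set of clean points before the Gaussian noise is added. We have $|S_0|\ge C_dn/\alpha^2$. Apply Fact~\ref{fact:vc} to halfspaces and use~\eqref{eq:tail}. With probability at least $0.99$, every unit vector $u$ then satisfies $\Pr_{x\in S_0}[|\ip{u}{x-\mu}|\ge t]\le\alpha/10$. Now apply Proposition~\ref{prop:reduce} to the original input and the list from Theorem~\ref{thm:ld}. It returns at most $2/\alpha$ points, one of which is within $2t+3R_0$ of $\mu$.

Under bounded $q$-th moments, Markov's inequality lets us take $t=(20/\alpha)^{1/q}$. If $n\le\alpha^{-a}$, then the choice $\eps=1/(q(a+1))$ gives $(n/\alpha)^{\eps}\le\alpha^{-1/q}$. \qed

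\paragraph{Remark.} Suppose that $D$ is not symmetric, but that we can sample from $D-\mu$. Subtract an independent such sample from every input point. The clean points become symmetric about $\mu$, with covariance at most $2I$. So Theorem~\ref{thm:ld} applies after rescaling. The list reduction does not use symmetry, and we run it on the original input.

\section{Learning Mixture Models}\label{sec:mix}

\subsection{The General Case}

We consider distributions $X=\sum_{i=1}^kw_iD_i+w_0E$ on $\R^n$ with $k\ge2$. Here $D_i$ is the law of $\mu_i+\xi_i$, where $\E[\xi_i]=0$ and $\Cov(\xi_i)\preceq I$. The distribution $E$ of outliers is arbitrary.

\begin{proposition}\label{prop:mix}
Fix $0<\eps\le1/2$, and let $0<\alpha,\delta\le1/2$. Suppose that the components have symmetric differences, that $w_i\ge\alpha$ for $1\le i\le k$, and that $w_0\le\alpha/10$. Suppose also that
$$\Pr\big[|\ip{u}{\xi_i}|\ge t\big]\le\delta\alpha/40\quad\text{for all $i$ and all unit vectors $u$},$$
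and that $\|\mu_i-\mu_j\|_2\ge10t+C_\eps(n/\alpha)^{\eps}$ for $i\ne j$, where $C_\eps$ is sufficiently large. There is an algorithm that, given $\alpha$ and $t$, uses $(n/\alpha)^{O_\eps(1)}$ samples and time. With probability at least $0.95$ it outputs disjoint polyhedra $A_1,\dots,A_k$ such that, after relabeling, $D_i(A_i)\ge1-\delta$ for every $i$.
\end{proposition}

\begin{proof}
The components need not be symmetric, so we list-decode the differences of their means. This gives polynomially many directions that distinguish all the components, and from then on we use only those directions.

Let $r=C'_\eps(n/\alpha)^{\eps}$ for a large constant $C'_\eps\ge2$, and take $C_\eps=27C'_\eps$. Put $\rho=t+2r$, $b=2\rho+2r$ and $\beta=\alpha/2$. Note that $k\le1/\alpha$.

\bx{{\bf Algorithm} {\tt ClusterMixture}
\begin{enumerate}
\item Run the algorithm of Theorem~\ref{thm:main}, with parameters $\alpha^2/2$ and $\eps/2$, on samples of $(X-X')/\sqrt2$, where $X'$ is an independent copy of $X$. Repeat $O(\log(1/\alpha))$ times. Let $\U$ consist of all nonzero output vectors, normalized. Define $\|z\|_\U=\max_{u\in\U}|\ip uz|$.
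\item Let $s$ be the least odd integer with $|\U|(2/r)^s\le1/2$. Draw $O(\alpha^{-s}\log(1/\alpha))$ fresh $s$-tuples of samples. For each tuple and each $u\in\U$, let $\theta_u$ be the median of the projections of the tuple onto $u$. If some $y$ has $|\ip uy-\theta_u|\le r$ for all $u\in\U$, add one such $y$ to a list $\cL$.
\item For each pair $y,y'\in\cL$, choose $u_{yy'}\in\U$ attaining $\|y-y'\|_\U$. Draw a fresh set $T$ of $O(n/\alpha^4)$ samples, and find the $(\beta,\rho)$-supported points of $\cL$ (Definition~\ref{def:supp}).
\item Choose a maximal set $\{y_i\}$ of supported points with $\|y_i-y_j\|_\U>2b$ for $i\ne j$. Return the regions
$$A_i=\{x:\ |\ip{u_{y_iy_j}}{x-y_i}|<b+t\ \text{ for all }j\ne i\}.$$
\end{enumerate}}

We have $|\U|\le(n/\alpha)^{O_\eps(1)}$ and $r/2\ge(n/\alpha)^{\eps}$. Hence $s=O_\eps(1)$, which gives the sample and time bounds.

\medskip\noindent{\em Step 1.} For $i\ne j$, the distribution $(X-X')/\sqrt2$ has a component of weight at least $\alpha^2$ that is symmetric about $(\mu_i-\mu_j)/\sqrt2$ and has covariance at most $I$. Each run approximates this center with constant probability. So with probability at least $0.99$, for every $i\ne j$ some output vector $z$ has $\|\sqrt2z-(\mu_i-\mu_j)\|_2\le r$. Testing against $z/\|z\|_2$ gives
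\begin{equation}\label{eq:sep}
\|\mu_i-\mu_j\|_\U\ge\|\mu_i-\mu_j\|_2-2r>10t+24r=4b+2t .
\end{equation}

\noindent{\em Step 2.} A tuple comes entirely from $D_i$ with probability at least $\alpha^s$. Given this, each sample has $|\ip{u}{x-\mu_i}|>r$ with probability at most $r^{-2}$. So $|\theta_u-\ip{u}{\mu_i}|>r$ with probability at most $2^sr^{-s}$.

By a union bound over $\U$, with conditional probability at least $1/2$ the point $\mu_i$ is feasible. The chosen $y$ then has $\|y-\mu_i\|_\U\le2r$. Thus with probability at least $0.99$, for each $i$ there is $\hat y_i\in\cL$ with $\|\hat y_i-\mu_i\|_\U\le2r$.

\medskip\noindent{\em Step 3.} Let $S_i\subseteq T$ be the samples from $D_i$. By Chernoff bounds and Fact~\ref{fact:vc}, the following hold with probability at least $0.99$:
\begin{itemize}
\item at most $\alpha|T|/5$ samples come from $E$, and $|S_i|\ge\beta|T|$ for all $i$;
\item $\Pr_{x\in S_i}[|\ip{u}{x-\mu_i}|\ge t]\le\beta/10$ for all $i$ and all unit vectors $u$.
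\end{itemize}
In particular, for each $u\in\U$, at most a $\beta/10$-fraction of $S_i$ has $|\ip{u}{x-\hat y_i}|\ge\rho$. So $\hat y_i$ is supported, by the function that equals $\beta|T|/|S_i|$ on $S_i$ and vanishes elsewhere.

Conversely, let $y$ be supported by a function $f$, and suppose that $\|y-\hat y_i\|_\U\ge2\rho$ for every $i$. With $u=u_{y\hat y_i}$, each $x\in S_i$ has $|\ip{u}{x-y}|\ge\rho$ or $|\ip{u}{x-\hat y_i}|\ge\rho$. Summing $f$ over these two kinds of points and over the outliers gives
$$\beta|T|\le k\beta^2|T|/10+\beta|T|/10+\alpha|T|/5\le0.55\,\beta|T| ,$$
a contradiction. So every supported $y$ satisfies $\|y-\mu_i\|_\U\le2\rho+2r=b$ for some $i$.

\medskip\noindent{\em Step 4.} In the seminorm $\|\cdot\|_\U$, supported points near the same mean are within $2b$ of each other. By~\eqref{eq:sep}, those near different means are more than $2(b+t)$ apart. So the algorithm chooses exactly one point $y_i$ near each $\mu_i$, and the regions $A_i$ are disjoint.

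A sample $\mu_i+\xi_i$ can lie outside $A_i$ only if $|\ip{u_{y_iy_j}}{\xi_i}|\ge t$ for some $j$. This has probability at most $k\delta\alpha/40\le\delta$.
\end{proof}

\subsection{Dimension Reduction}

For spherical covariances, the standard spectral projection removes the dependence on $n$~\cite{VW04}, \cite[Section~4.3]{DKS18}. We check that it tolerates heavy tails.

\begin{lemma}\label{lem:pca}
Fix $q>2$. Suppose that $w_0=0$, that $w_i\ge\alpha$ for all $i\ge1$, and that each $\xi_i$ has bounded $q$-th moments and covariance $\sigma_i^2I$. Let $W$ be the span of the top $\min\{n,\lfloor1/\alpha\rfloor\}$ eigenvectors of the empirical covariance of $(n/\alpha)^{O_q(1)}$ samples. With probability at least $0.99$, every $\mu_i-\mu_j$ is within distance $4$ of $W$.
\end{lemma}

\begin{proof}
Let $\hat w_i,\hat\mu_i,\hat\Sigma_i$ be the empirical weight, mean and covariance of the $i$-th component. Let $p=\min\{q/2,2\}>1$. Each coordinate of $\xi_i$, and each product of two coordinates, has $p$-th absolute moment at most $1$. By Fact~\ref{fact:sums}(i), an average of $m$ copies has error $O(m^{1/p-1})$ in $L^p$. Markov's inequality and a union bound then show that, with probability at least $0.99$, for all $i$,
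$$\hat w_i\ge\alpha/2,\qquad\|\hat\mu_i-\mu_i\|_2\le1,\qquad\|\hat\Sigma_i-\sigma_i^2I\|_{\mathrm{op}}\le\alpha/4 .$$

Let $\hat\mu$ be the overall empirical mean, and put $\sigma^2=\sum_i\hat w_i\sigma_i^2$ and $M=\sum_i\hat w_i(\hat\mu_i-\hat\mu)(\hat\mu_i-\hat\mu)^\top$. The empirical covariance $\hat\Sigma$ is within $\alpha/4$ of $\sigma^2I+M$ in operator norm. The matrix $M$ has rank at most $k\le1/\alpha$. So every unit vector $z\perp W$ has $z^\top\hat\Sigma z\le\sigma^2+\alpha/4$, and hence $z^\top Mz\le\alpha/2$. This gives $|\ip{z}{\hat\mu_i-\hat\mu}|\le1$ for each $i$, and so $|\ip{z}{\mu_i-\mu_j}|\le4$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:mix-inf}]
Let $\alpha=1/k$, and project fresh samples onto the subspace $W$ of Lemma~\ref{lem:pca}. The projected mixture has dimension at most $k$. It still has symmetric differences and bounded $q$-th moments, and each distance between means has decreased by at most $4$.

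Apply Proposition~\ref{prop:mix} with $t=(40k/\delta)^{1/q}$ and $\eps=1/(2q)$. The required separation is $10t+C_\eps k^{1/q}=O_q((k/\delta)^{1/q})$. Return the preimages in $\R^n$ of the resulting polyhedra.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

The following bounds are information-theoretic. The first two adapt the product construction of~\cite[Proposition~5.4]{DKS18}.

\begin{proposition}\label{prop:lb}
In (i) and (ii), consider any list-decoding algorithm that uses $N\ge100/\alpha$ points and succeeds with probability at least $0.9$.
\begin{itemize}
\item[(i)] Let $s\ge1$ be an integer and $\alpha<2^{-s-1}$. If the error is less than $(2\alpha)^{-1/(2s)}/2$ for all symmetric distributions with covariance at most $I$, then the list size must be $\Omega(\binom ns)$.
\item[(ii)] For $q\ge2$ there is $c_q>0$ such that the following holds for $\alpha<1/4$. If the error is less than $c_q\alpha^{-1/q}$ for all symmetric distributions with bounded $q$-th moments, then the list size must be $\Omega(n)$.
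\item[(iii)] For $q\ge2$ and even $k$, there is a uniform mixture of $k$ translates of a symmetric distribution with spherical covariance and bounded $q$-th moments, such that the separation is at least $(k/2)^{1/q}$ and no classifier has accuracy above $1/2+1/(2k)$.
\end{itemize}
\end{proposition}

Taking $\alpha=1/n$ and $s<1/(4\eps)$ in (i) shows that Theorem~\ref{thm:main} requires lists of size $n^{\Omega(1/\eps)}$. Taking $n=\lceil\alpha^{-2}\rceil$ in (ii) shows that the error $\alpha^{-1/q}$ in Theorem~\ref{thm:short} is optimal for lists of size $O(1/\alpha)$.

\begin{proof}
Let $X$ have independent coordinates, each equal to $\Delta$ with probability $p$, to $-\Delta$ with probability $p$, and to $0$ otherwise. Here $p=(2\alpha)^{1/s}$. For a set $J$ of $s$ coordinates, let $D_J$ be the law of $X$ given that $X_j=\Delta$ for all $j\in J$. Then $D_J$ is symmetric about $\Delta\mathbf 1_J$, and it is a component of $X$ of weight $2\alpha$.

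So for each $J$, a sample of size $N$ from $X$ is an $\alpha$-corrupted set from $D_J$ with probability at least $0.99$. The centers $\Delta\mathbf 1_J$ are at least $\sqrt2\Delta$ apart. An algorithm with error less than $\Delta/\sqrt2$ on every $D_J$ must therefore output at least $0.8\binom ns$ points in expectation.

For (i), take $\Delta=(2p)^{-1/2}$, so that each $D_J$ has covariance at most $I$. For (ii), take $s=1$ and $\Delta=\sqrt2c_q\alpha^{-1/q}$. By Fact~\ref{fact:sums}(ii), the $q$-th central moments of $D_J$ are $O_q((p\Delta^2)^{q/2}+p\Delta^q)$, which is at most $1$ for small $c_q$.

For (iii), let $n=k/2$ and $\Delta=n^{1/q}$. Let $a$ and $\xi$ be independent and uniform on $\{\pm\Delta e_1,\dots,\pm\Delta e_n\}$. The sample is $a+\xi$, and its component is $a$. The noise $\xi$ is symmetric, has covariance $(\Delta^2/n)I$, and satisfies $\E|\ip u\xi|^q=\|u\|_q^q\le1$ for unit $u$.

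By exchangeability, any function of $a+\xi$ equals $a$ exactly as often as it equals $\xi$. It can equal both only when $a=\xi$, which has probability $1/k$. So its accuracy is at most $(1+1/k)/2$.
\end{proof}

\appendix

\section{Reducing the List Size to $2/\alpha$}\label{app:reduce}

The list reduction in~\cite[Appendix~B]{DKS18} takes a union bound over the whole list, so it needs tail probabilities smaller than the inverse of the list size. We avoid this with a linear program, followed by the packing argument of~\cite[Claim~5.2]{DKS18}.

\begin{definition}\label{def:supp}
Let $T,\cL\subset\R^n$ be finite, and let a unit vector $u_{yy'}=u_{y'y}$ be given for each pair of distinct $y,y'\in\cL$. A point $y\in\cL$ is {\em $(\beta,\rho)$-supported} if there is $f:T\to[0,1]$ with $\sum_xf(x)=\beta|T|$ such that, for every $y'\ne y$ in $\cL$,
$$\sum_{x\in T:\ |\ip{u_{yy'}}{x-y}|\ge\rho}f(x)\le\beta^2|T|/10 .$$
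\end{definition}

\noindent Whether $y$ is supported is a linear feasibility problem of size $\poly(|T|,|\cL|)$.

\begin{proposition}\label{prop:reduce}
Let $S_0\subseteq T$ satisfy $|S_0|\ge\alpha|T|$ and $\Pr_{x\in S_0}[|\ip{u}{x-\mu}|\ge t]\le\alpha/10$ for every unit vector $u$. Let $\cL$ contain a point within distance $r$ of $\mu$. Given $T,\cL,\alpha,t$ and $r$, one can find in polynomial time at most $2/\alpha$ points of $\cL$, one of which is within distance $2t+3r$ of $\mu$.
\end{proposition}

\begin{proof}
Let $u_{yy'}$ be a unit vector parallel to $y-y'$, and let $\rho=t+r$. We output a maximal set of $(\alpha,\rho)$-supported points with pairwise distances at least $2\rho$.

Let $\hat y\in\cL$ be within distance $r$ of $\mu$. It is supported, by the function that equals $\alpha|T|/|S_0|$ on $S_0$ and vanishes elsewhere. By maximality, some output point is within $2\rho$ of $\hat y$, and hence within $2t+3r$ of $\mu$.

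Suppose that the output contains $m=\lceil2/\alpha\rceil\le3/\alpha$ points $y_1,\dots,y_m$, supported by functions $f_1,\dots,f_m$. Let
$$T_i=\{x\in T:\ |\ip{u_{y_iy_j}}{x-y_i}|<\rho\ \text{ for all }j\le m,\ j\ne i\}.$$
These sets are disjoint, because $\|y_i-y_j\|_2\ge2\rho$. A union bound over the $m-1$ directions gives
$$|T_i|\ge\sum_{x\in T_i}f_i(x)\ge\alpha|T|\,(1-m\alpha/10)\ge0.7\,\alpha|T| .$$
Summing over $i$ gives $|T|\ge1.4|T|$, a contradiction. So the output has at most $m-1\le2/\alpha$ points.
\end{proof}

\end{document}
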